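# A Single-Cut Proof of the Extremality of Reciprocal and Nonreciprocal Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns hierarchical clustering of finite networks with directed dissimilarities. Carlsson, Mémoli, Ribeiro, and Segarra proved that every method obeying their axioms of value and transformation is bounded below by nonreciprocal clustering and above by reciprocal clustering. Their proof of the lower bound passes through a partition lemma, a family of canonical networks, an ordering lemma, a property of influence, and a quotient network. We replace all of these by one explicit map onto a two-node network, whose verification takes one inequality. The theorem is obtained in full and directly from the definitions. The influence properties that used to precede it become corollaries.

## I. Introduction

The freedom that axioms leave to a hierarchical clustering method depends on whether the data are symmetric. For finite metric spaces, Carlsson and Mémoli [1] showed that three natural requirements single out single linkage. For asymmetric networks, Carlsson, Mémoli, Ribeiro, and Segarra [2], [3] proposed two requirements, stated here informally and made precise in Section III:

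> *(A1) Axiom of Value.* The two nodes of a two-node network merge at the larger of their two dissimilarities.
>
> *(A2) Axiom of Transformation.* A map between networks that increases no dissimilarity delays no merger.

Many methods meet both. The main theorem of [2], Theorem 4 there, identifies the extremes. No such method merges two nodes earlier than *nonreciprocal* clustering, which asks for a cheap chain in each direction. None merges them later than *reciprocal* clustering, which asks for one chain that is cheap in both directions. Our purpose is to give a simpler proof of this theorem.

### A. The earlier proof

The upper bound is short already in [2]. The lower bound is reached there in five stages.

1. A cut separating two given nodes is shown to exist, by contradiction and a recursion through $n-1$ partitions (Lemma 1).
2. Axiom (A1) is extended to a family of canonical networks with $n$ nodes (Theorem 2).
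3. A second recursion orders the nodes of an arbitrary network so that it maps to a canonical one (Lemma 2).
4. It follows that nothing merges below the minimum cost of a loop. This is the Property of Influence (Theorem 3 and Corollary 1).
5. At each resolution the nonreciprocal clusters are contracted, loops in the quotient are lifted to the original network (Claim 1), and the Property of Influence is applied to the quotient.

The journal version [3] also develops the influence properties in preparation for the theorem. We know of no earlier proof that avoids them.

### B. One cut and its antecedents

To separate $x$ from $x'$, we send the nodes that $x$ reaches more cheaply than it reaches $x'$ to one point, and all other nodes to a second point. One use of each axiom then gives the bound (Section V). Stages 2–5 disappear, and a formula replaces the recursion of stage 1. The argument has no loops, no ordering of the nodes, and no auxiliary network with more than two nodes.

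The tools have clear antecedents. Collapsing a cut onto two nodes is a device of [2]. It is applied there to canonical networks in stage 2. It is also applied, with the same target network as ours, to characterize directed single linkage among methods with *asymmetric* outputs and a different axiom of value [2, Theorem 7]; see also [4]. That argument is the closest to the present one. Mémoli and Pinto [5, Section 3] use the device to characterize the transitive closure of directed graphs. In [2] and [5] the cut is supplied by the recursion of stage 1. Taking a reachable set as the cut is instead the classical idea from network flows [6], and the underlying duality between chains and cuts is a case of the bottleneck theorem of Edmonds and Fulkerson [7]. Our proof of the upper bound is a condensed form of the one in [2].

What we add is the observation that this one explicit cut proves the entire lower bound, on every network, for *symmetric* outputs under (A1). None of the results just cited is invoked in our proofs.

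For completeness we verify that both bounds are attained (Section IV). We also recover the influence properties from the theorem (Section V-A) and apply the same cut to the other axioms of value in [2] (Section VI).

## II. Preliminaries

A *network* is a pair $(X,A_X)$, where $X$ is a finite set and $A_X:X\times X\to[0,\infty)$ vanishes exactly on the diagonal. Neither symmetry nor the triangle inequality is assumed. When $|X|\ge2$, the *separation*
$$\operatorname{sep}(X,A_X):=\min_{y\ne z}A_X(y,z)$$
is positive. For $\alpha,\beta>0$, the *two-node network* $\vec\Delta_2(\alpha,\beta)$ has nodes $p,q$, with dissimilarity $\alpha$ from $p$ to $q$ and $\beta$ from $q$ to $p$.

A *chain* from $x$ to $x'$ is a sequence $[x=x_0,\dots,x_l=x']$ of nodes, with repetitions allowed. Its *links* are the pairs $(x_i,x_{i+1})$. Its *cost* is the largest dissimilarity of a link, or $0$ if $l=0$. The *minimum chain cost*, denoted $\tilde u_X^*$ in [2], is
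$$A_X^*(x,x'):=\min_{[x=x_0,\dots,x_l=x']}\ \max_{0\le i<l}A_X(x_i,x_{i+1}).\tag{1}$$
The minimum exists because $A_X$ takes finitely many values, and it is zero exactly when $x=x'$. Appending $z$ to a cheapest chain from $x$ to $y$ gives
$$A_X^*(x,z)\le\max\big(A_X^*(x,y),\,A_X(y,z)\big).\tag{2}$$

An *ultrametric* on $X$ is a symmetric dissimilarity function $u_X$ that satisfies the strong triangle inequality
$$u_X(x,z)\le\max\big(u_X(x,y),\,u_X(y,z)\big)\qquad\text{for all }x,y,z\in X.\tag{3}$$
A *hierarchical clustering method* $\mathcal H$ assigns to each network $(X,A_X)$ an ultrametric $u_X$ on $X$. The clusters at resolution $\delta$ are the classes of the relation $u_X(x,x')\le\delta$. This is the usual identification of ultrametrics with dendrograms [1]. Like the statement of the theorem in [2], we work with ultrametrics throughout.

## III. Axioms and Admissibility

A map $\phi:X\to Y$ between networks is *dissimilarity reducing* if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'\in X$. It need not be injective or surjective. Following [2], a method is *admissible* if it has the two properties below.

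> *(A1) Axiom of Value.* For all $\alpha,\beta>0$, the output on $\vec\Delta_2(\alpha,\beta)$ satisfies $u_{p,q}(p,q)=\max(\alpha,\beta)$.
>
> *(A2) Axiom of Transformation.* If $\phi:X\to Y$ is dissimilarity reducing, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'\in X$.

## IV. The Reciprocal and Nonreciprocal Methods

For a dissimilarity function $A$, write $\bar A(x,x'):=\max(A(x,x'),A(x',x))$. The *reciprocal* and *nonreciprocal* methods of [2] apply the operations $A\mapsto\bar A$ and $A\mapsto A^*$ in the two possible orders:
$$u_X^{\mathrm R}(x,x'):=(\bar A_X)^*(x,x'),\qquad u_X^{\mathrm{NR}}(x,x'):=\max\big(A_X^*(x,x'),A_X^*(x',x)\big).\tag{4}$$
The next fact [2, Propositions 1 and 2] shows that the bounds of Section V are attained. It is not needed to prove them.

**Proposition 1.** *Both formulas in (4) define admissible hierarchical clustering methods.*

**Proof.** Both operations produce dissimilarity functions. Concatenating chains shows that $A^*$ satisfies (3), and reversing chains shows that $A^*$ is symmetric when $A$ is. Hence $u_X^{\mathrm R}$ is an ultrametric. Inequality (3) is preserved by transposition and by pointwise maxima, so the symmetric function $u_X^{\mathrm{NR}}$ is an ultrametric too.

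In a two-node network, a chain from one node to the other must contain the direct link. Thus $A^*=A$ on such networks, which gives (A1). A dissimilarity-reducing map remains so when $A\mapsto\bar A$ is applied to both networks. The same holds for $A\mapsto A^*$, since the image of a chain is a chain of no greater cost. This gives (A2). ∎

## V. Extremality

**Theorem 1** ([2, Theorem 4]). *Let $\mathcal H$ be an admissible method, and let $u_X$ be its output on an arbitrary network $(X,A_X)$. Then, for all $x,x'\in X$,*
$$u_X^{\mathrm{NR}}(x,x')\le u_X(x,x')\le u_X^{\mathrm R}(x,x').\tag{5}$$

All three terms vanish when $x=x'$, so we assume $x\ne x'$.

**Proof of $u_X^{\mathrm{NR}}(x,x')\le u_X(x,x')$.** Put $\delta:=A_X^*(x,x')>0$ and $s:=\operatorname{sep}(X,A_X)>0$. Map $X$ to $\vec\Delta_2(\delta,s)$ by
$$\phi(y):=\begin{cases}p,&\text{if }A_X^*(x,y)<\delta,\\ q,&\text{otherwise,}\end{cases}\tag{6}$$
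so that $\phi(x)=p$ and $\phi(x')=q$.

This map is dissimilarity reducing. If $\phi(y)=\phi(z)$, there is nothing to check. If $\phi(y)=q$ and $\phi(z)=p$, then $y\ne z$, so $A_X(y,z)\ge s$. If $\phi(y)=p$ and $\phi(z)=q$, then by (2)
$$A_X^*(x,y)<\delta\le A_X^*(x,z)\le\max\big(A_X^*(x,y),A_X(y,z)\big),\tag{7}$$
so $A_X(y,z)\ge\delta$.

Axioms (A2) and (A1) now give
$$u_X(x,x')\ge u_{p,q}(p,q)=\max(\delta,s)\ge A_X^*(x,x').$$
Exchanging $x$ and $x'$ gives $u_X(x,x')=u_X(x',x)\ge A_X^*(x',x)$ as well. ∎

**Proof of $u_X(x,x')\le u_X^{\mathrm R}(x,x')$.** For $y\ne z$, the map $p\mapsto y$, $q\mapsto z$ from $\vec\Delta_2(A_X(y,z),A_X(z,y))$ to $X$ preserves dissimilarities. Axioms (A2) and (A1) give $u_X(y,z)\le\bar A_X(y,z)$, which also holds for $y=z$. By (3), every chain $[x=x_0,\dots,x_l=x']$ therefore satisfies
$$u_X(x,x')\le\max_i u_X(x_i,x_{i+1})\le\max_i\bar A_X(x_i,x_{i+1}).\tag{8}$$
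The minimum of the right side over all such chains is $u_X^{\mathrm R}(x,x')$. ∎

**Remark 1.** The saving comes from letting $\phi$ identify nodes of *different* nonreciprocal clusters. Take $X=\{a,b,c\}$ with $A_X(a,b)=A_X(b,c)=1$ and all other dissimilarities between distinct nodes equal to $3$. Below resolution $3$ the nonreciprocal clusters are singletons, so contracting them leaves the network unchanged. Cutting the cluster $\{b\}$ from the rest gives only $u_X(b,a)\ge1$, because cheap links cross that cut in both directions. For $x=b$ and $x'=a$, the map (6) cuts $\{b,c\}$ from $\{a\}$ and gives the sharp bound $u_X(b,a)\ge3$. Since (A1) takes a maximum, the cut needs to be expensive in one direction only.

### A. Influence as a consequence

A *loop* is a chain from a node to itself that visits some other node. For $|X|\ge2$, let $\operatorname{mlc}(X,A_X)$ be the least cost of a loop. The Property of Influence and the Extended Axiom of Value, from which [2] derives the theorem, can now be read off from it.

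**Corollary 1.** *Let $u_X$ be the output of an admissible method on $(X,A_X)$, and let $x\ne x'$.*

*(i) We have $u_X(x,x')\ge\operatorname{mlc}(X,A_X)$.*

*(ii) If $X$ has a linear order such that $A_X(y,z)=\alpha$ and $A_X(z,y)=\beta$ whenever $y<z$, then $u_X(x,x')=\max(\alpha,\beta)$.*

**Proof.** Cheapest chains from $x$ to $x'$ and back form a loop of cost $u_X^{\mathrm{NR}}(x,x')$, so (i) follows from (5). In (ii), every loop has an ascending link and a descending link, so (i) gives $u_X(x,x')\ge\max(\alpha,\beta)$. Conversely, $u_X(x,x')\le u_X^{\mathrm R}(x,x')\le\bar A_X(x,x')=\max(\alpha,\beta)$. ∎

## VI. Other Axioms of Value

Two variants of (A1) are studied in [2]. The *alternative* axiom requires $u_{p,q}(p,q)=\min(\alpha,\beta)$. The *agnostic* axiom requires only $\min(\alpha,\beta)\le u_{p,q}(p,q)\le\max(\alpha,\beta)$. Write $\hat A_X(y,z):=\min(A_X(y,z),A_X(z,y))$, and let $u_X^{\mathrm U}:=(\hat A_X)^*$ be the *unilateral* ultrametric. The proofs of the following bounds in [2] use another influence property and another quotient. The cut (6) removes both.

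**Theorem 2** ([2, Theorems 9 and 10]). *Let $\mathcal H$ satisfy (A2). Under the agnostic axiom, $u_X^{\mathrm U}\le u_X\le u_X^{\mathrm R}$ on every network. Under the alternative axiom, $u_X=u_X^{\mathrm U}$.*

**Proof.** Fix $x\ne x'$, put $\delta:=u_X^{\mathrm U}(x,x')$, and define $\phi$ by (6) with $\hat A_X$ in place of $A_X$. If $\phi(y)=p$ and $\phi(z)=q$, then (7) for $\hat A_X$ gives $\hat A_X(y,z)\ge\delta$. Thus both $A_X(y,z)$ and $A_X(z,y)$ are at least $\delta$, and $\phi$ is dissimilarity reducing from $(X,A_X)$ to $\vec\Delta_2(\delta,\delta)$. Under either axiom the output on the latter network is $u_{p,q}(p,q)=\delta$, so (A2) gives $u_X(x,x')\ge\delta$.

The maps $p\mapsto y$, $q\mapsto z$ from the proof of Theorem 1 give $u_X\le\bar A_X$ under the agnostic axiom and $u_X\le\hat A_X$ under the alternative one. Applying (3) along chains, as in (8), gives $u_X\le u_X^{\mathrm R}$ and $u_X\le u_X^{\mathrm U}$, respectively. ∎

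## VII. Conclusion

We have proved the extremality theorem of [2] by comparing a network with two-node networks only. Mapping a two-node network into each link of a chain gives the reciprocal bound. Mapping the network onto a two-node network, along the cut defined by a reachable set, gives the nonreciprocal bound. The influence properties follow from the theorem, and the same two maps handle the alternative and agnostic axioms of value.
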